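\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{On Zermelo-like problems on cylinders: an integral inequality and an E.~Hopf theorem for slowly opening ends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\up}{\Upsilon}
\newcommand{\Om}{\Omega}
\newcommand{\tOm}{\tilde{\Omega}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\area}{area}
\numberwithin{equation}{section}

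\begin{document}
\maketitle

\begin{abstract}
We extend the E.~Hopf theorem for Zermelo-like problems from the two-torus to the cylinders $\T^{n-1}\times\R$, $n\ge2$. The drift has norm less than one. The travel time is assumed comparable, within a constant factor, to the length for a metric $ds^2+G_s$, where the $G_s$ are constant metrics on $\T^{n-1}$ with $s\,\partial_sG_s\le2\alpha G_s$ for large $|s|$ and some $\alpha<1$. We prove that such a problem has no conjugate points if and only if, written as a co-Zermelo problem, it has a flat metric and a closed drift. No bound on the curvature or on any derivative of the data is needed. The statement is false for $\alpha=1$, and its analogue on $\T^{n-2}\times\R^2$ is false too.
\end{abstract}

\section{Introduction}

This paper deals with conjugate points of Zermelo-like problems, that is, of Zermelo's navigation problem on a Riemannian manifold and of its co-problem. When the drift has norm less than one, both amount to minimizing the integral of $F(v)=|v|_g+\up(v)$, where $g$ is a Riemannian metric and $\up$ is a one-form. Serres \cite[Corollary 5.3]{Serres} showed that on the two-torus the absence of conjugate points forces $g$ to be flat and $\up$ to be closed. We want to know how much of this survives when the dimension is arbitrary and the manifold is not compact.

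Without drift, the torus theorem is due to Hopf \cite{Hopf} in dimension two and to Burago and Ivanov \cite{BI} in general. Bialy \cite{Bialy} treated magnetic fields on conformally flat tori, and Assenza, Marshall Reber and Terek \cite{AMT} obtained a total curvature inequality for magnetic systems on closed manifolds. The work closest to ours concerns the Riemannian cylinder $S^1\times\R$ without conjugate points. Burns and Knieper \cite{BK} proved that it is flat if its girth is bounded and its curvature is bounded below. Koehler \cite{Koehler} weakened the first condition, and Bangert and Emmerich \cite{BE1,BE2} showed that sublinear opening of the ends is enough. These proofs follow Hopf's two-dimensional method. In higher dimension there are non-compact rigidity theorems for compactly supported or asymptotically Euclidean perturbations \cite{CK2,GMT}, in which the geometry at infinity is prescribed.

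Our main result is Theorem \ref{main}. Consider a Zermelo-like problem on $\T^{n-1}\times\R$, $n\ge2$, and suppose that $F$ lies within a constant factor of the norm of a metric $ds^2+G_s$, where the $G_s$ are constant metrics on $\T^{n-1}$ and
\[
s\,\partial_sG_s\le2\alpha G_s\quad\text{for large }|s|,\qquad\alpha<1 .
\]
\emph{Then there are no conjugate points if and only if $g$ is flat and $d\up=0$.} The cross-sections may grow like $|s|^\alpha$ in some directions and collapse at any rate in others, and the volume may grow with any order less than $n$. The comparison constant is arbitrary, so nothing like asymptotic flatness is assumed. The exponent is optimal. Any problem on a torus lifts to such a cylinder, with $G_s$ independent of $s$, so the torus theorems of Serres and of Burago and Ivanov are special cases. For $n=2$ and $\up=0$ the result is contained in \cite{BE2}.

The first step, in Section \ref{sec:ineq}, is to find a substitute for the Gauss--Bonnet inequality of \cite{Serres}. We use the idea of Burago and Ivanov, who combine John's ellipsoid with averaging over the Liouville measure, and turn it into an inequality with a drift term and a boundary term. One consequence is that large-scale limits of the problem are again infinitesimally of Zermelo type.

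The second step, in Section \ref{sec:ends}, is a study of the ends. We show that an end cannot open at a rate $\alpha<1$, and that an end which is not pinched contains longer and longer almost flat necks.

In the last step, Section \ref{sec:hopf}, the necks provide a periodic calibration for every extremal, like the Busemann functions on a torus \cite{CK1}. Cutting the cylinder inside two necks then makes the boundary term arbitrarily small, and flatness follows.

\section{Zermelo-like problems on cylinders}

Throughout, $n=m+1\ge2$, $M=(\R^m/\Z^m)\times\R$, and the data are smooth. Points of the universal cover $\R^n$ are written $q=(x,s)$, and $s$ is called the height. We identify $\R^m$ with $\R^m\times\{0\}$, and $|\cdot|$ is the Euclidean norm.

\subsection{Definition}

The co-Zermelo problem of a pair $(g,\up)$ with $|\up|_g<1$ is the minimum time problem for
\[
\dot q=\frac{u}{1+\up(u)},\qquad|u|_g=1 .
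\]
The time needed to follow a curve $\gamma$ is $\int_\gamma F$, where $F(v)=|v|_g+\up(v)$. The Zermelo problem $\dot q=X+u$, $|u|_{g_0}=1$, with $|X|_{g_0}<1$, has the same admissible velocities as the dual co-Zermelo problem
\[
g=\frac{g_0}{1-|X|_{g_0}^2}+\up\otimes\up,\qquad\up=-\frac{g_0(X,\cdot)}{1-|X|_{g_0}^2}
\]
(see \cite{BRS} and \cite[\S3.4]{Serres}). We therefore describe every Zermelo-like problem by its pair $(g,\up)$.

\begin{definition}\label{def}
A Zermelo-like problem on $M$ has \emph{slowly opening ends} if there are a smooth family $(G_s)_{s\in\R}$ of scalar products on $\R^m$ and constants $\La\ge1$, $s_0>0$, $0<\alpha<1$ such that
\begin{gather}
\La^{-1}|v|_G\le F(v)\le\La|v|_G,\qquad\text{where }G=ds^2+G_s,\label{H1}\\
s\,\partial_sG_s\le2\alpha G_s\qquad\text{for }|s|\ge s_0.\label{H2}
\end{gather}
\end{definition}

Since $2|v|_g=F(v)+F(-v)$, the bounds \eqref{H1} hold for $|v|_g$ too. They imply that $g$ and $F$ are complete, in both time directions.

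Parametrized by $g$-arclength, the extremals are the magnetic geodesics of $(g,d\up)$. We write $\gamma_v$ for the one with initial velocity $v$. Their flow $\varphi_t$ on the unit bundle $\pi:SM\to M$ of $g$ preserves the Liouville measure $\mu$, the product of $\vol=\vol_g$ and the uniform probability measures on the fibres.

\emph{In the rest of this section and in Sections \ref{sec:ineq}, \ref{sec:ends} and \ref{sec:cal}, the problem has slowly opening ends and no conjugate points.}

The exponential maps of $F$ are then local diffeomorphisms. By the Gauss lemma, $F$ increases along the lift of a path by at most the time of that path, so paths can be lifted and these maps are coverings. This is the usual Cartan--Hadamard argument, see \cite[Chapter 9]{BCS}. Hence two points $q,q'\in\R^n$ are joined by exactly one extremal. It depends continuously on $q'$, and it realizes the minimum time $d(q,q')$.

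\subsection{Subsolutions}

A function $u$ on a domain of $\R^n$ is a \emph{subsolution} if its increment along each curve $\gamma$ of the domain is at most $\int_\gamma F$. Subsolutions are locally equi-Lipschitz and satisfy $|du-\up|_g\le1$ almost everywhere. We say that $u$ \emph{calibrates} a curve if equality holds on all its subarcs.

A \emph{line} is a complete extremal $\ell:\R\to\R^n$ parametrized by time. Every line is calibrated by a subsolution on $\R^n$, namely its Busemann function $b(q)=\lim_{t\to+\infty}\big(t-d(q,\ell(t))\big)$.

A function $u$ is \emph{equivariant} if $u(q+k)=u(q)+c(u)\cdot k$ for some $c(u)\in\R^m$ and all $k\in\Z^m$. A map to $\R^n$ is equivariant if its components are. The differentials of such functions descend to $M$.

\section{An integral inequality for Zermelo's problems}\label{sec:ineq}

\subsection{The inequality}

Let $\Om\subset M$ be a compact domain with smooth boundary, not necessarily connected, and let $\tOm\subset\R^n$ be its preimage. A \emph{triple} $(\phi,\Phi,e)$ on $\Om$ consists of
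\begin{itemize}
\item an equivariant subsolution $\phi$ on $\tOm$;
\item an equivariant locally Lipschitz map $\Phi:\tOm\to\R^n$ with $|d\Phi(v)|\le\sqrt n\,|v|_g$;
\item a measurable map $e$ from $S\Om$ to the closed unit ball of $\R^n$, constant along the orbit arcs that lie over the interior of $\Om$.
\end{itemize}
Its \emph{defect} is $\E=\int_\Om\Delta\,d\vol$, where
\[
\Delta(q)=|d\phi-\up|_g^2+\int_{S_qM}\big(|d\Phi(v)-e(v)|^2+1-|e(v)|^2\big)\,dv .
\]
We shall use the defect in two ways. First, if $\Delta(q)$ is small, then $|d\Phi(v)|$ is close to $1$ in $L^2(S_qM)$. Hence $d_q\Phi$ is close to a linear isometry, and the distribution of $e$ on $S_qM$ is weakly close to the uniform probability measure $\omega$ on $S^{n-1}$. Second, put
\[
\beta_T(v)=\sup_{|t|\le T}\Big(\big|\Phi(\gamma_v(t))-\Phi(\gamma_v(0))-te(v)\big|^2+\Big|\int_0^t(d\phi-\up)(\dot\gamma_v)\Big|^2\Big).
\]
If the orbits of a set $B$ stay over the interior of $\Om$ for $|t|\le T$, then the Cauchy--Schwarz inequality and the invariance of $\mu$ give
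\begin{equation}\label{straight}
\int_B\beta_T\,d\mu\le2T^2\E .
\end{equation}
Here and below we use that almost every orbit spends zero time over a given null set, so that the chain rule for Lipschitz functions holds along it.

\begin{theorem}\label{ineq}
Let $\U$ be a family of equivariant subsolutions on $\tOm$, and let $\eps,\delta\ge0$. Assume the following.
\begin{itemize}
\item[(a)] There are maps $\psi:\partial\tOm\to\R$, $P:\partial\tOm\to\R^n$ and $p:\U\to\R^n$, with $K=p(\U)$ compact, such that $|u-\psi-p(u)\cdot P|\le\delta$ on $\partial\tOm$ for all $u\in\U$.
\item[(b)] For each extremal arc $\gamma$ in $\tOm$, of $g$-length $T$, some $u\in\U$ increases along $\gamma$ by at least $\int_\gamma F-\eps T-\delta$.
\end{itemize}
Let $n'$ be the dimension of the affine span of $K$. Let $E$ be an affine automorphism of $\R^n$ that maps the $n'$-dimensional ellipsoid of least volume containing $K$ onto the unit ball of $\R^{n'}\subset\R^n$. Then there is a triple on $\Om$, with $e$ taking values in $E(K)$, such that
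\begin{equation}\label{GB}
\E\le2\eps\vol(\Om)+(4n+10)\,\delta\,\area(\partial\Om).
\end{equation}
\end{theorem}

\begin{proof}
Write $e_u=E(p(u))$. Suppose $n'\ge1$. By John's theorem \cite{John} there are finitely many $u_i\in\U$ and $\la_i>0$ such that the $e_i=e_{u_i}$ are unit vectors and
\[
\sum\la_ie_i=0,\qquad\sum\la_i\,e_i\otimes e_i={\rm Id}_{\R^{n'}},\qquad\sum\la_i=n' .
\]
Set $\phi=\frac1{n'}\sum\la_iu_i$ and $\Phi=\sum\la_iu_ie_i=\sum\la_i(u_i-\phi)e_i$. For real numbers $t_i$ we have $|\sum\la_it_ie_i|^2\le\sum\la_it_i^2$. Hence, for almost every $q$,
\begin{align}
\int_{S_qM}|d\Phi(v)|^2dv&\le\frac1n\sum\la_i|du_i-d\phi|_g^2\nonumber\\
&=\frac1n\Big(\sum\la_i|du_i-\up|_g^2-n'|d\phi-\up|_g^2\Big)\le1-|d\phi-\up|_g^2 .\label{trace}
\end{align}
In particular $|d\Phi(v)|\le\sqrt n\,|v|_g$. For $u\in\U$, the numbers $a_i=\la_i(1/n'+e_i\cdot e_u)$ satisfy $\sum a_i=1$, $\sum a_ie_i=e_u$ and $\sum|a_i|\le n+1$. Thus $\sum a_ip(u_i)=p(u)$. Since $\sum a_iu_i=\phi+e_u\cdot\Phi$, assumption (a) gives
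\begin{equation}\label{bdry}
|u-\phi-e_u\cdot\Phi|\le(n+2)\delta\quad\text{on }\partial\tOm .
\end{equation}
If $n'=0$, then \eqref{trace} and \eqref{bdry} hold with any $\phi\in\U$ and $\Phi=0$.

The functions in \eqref{bdry} are equi-Lipschitz along curves, and each point of $\tOm$ is at bounded distance from the boundary. So they are uniformly bounded on $\tOm$. Let $h(y)=\max_{e\in E(K)}e\cdot y$. As $\int_\gamma F=T+\int_\gamma\up$, assumption (b) gives, for every extremal arc in $\tOm$,
\begin{equation}\label{arc}
(1-\eps)T\le h\Big(\int_\gamma d\Phi\Big)+\int_\gamma(d\phi-\up)+\kappa .
\end{equation}
Here $\kappa$ is a constant independent of the arc, and we may take $\kappa=(2n+5)\delta$ when both endpoints lie on the boundary.

By Poincar\'e recurrence, $S\Om=A\cup A'$ up to a null set, where the orbits of $A$ reach $\partial\Om$ in both time directions and those of $A'$ never reach it. For $v\in A$, let $T(v)$ be the length of the maximal interior arc through $v$, and let $y(v)$ be the mean of $d\Phi$ on that arc. Santal\'o's formula gives $\int_AT^{-1}d\mu\le\area(\partial\Om)$. On $A'$, let $y$ be the Birkhoff mean of $d\Phi$. Define $e(v)$ as the lexicographically least point of $E(K)$ with $e(v)\cdot y(v)=h(y(v))$. It is measurable and constant along interior arcs, so $\int e\cdot d\Phi\,d\mu=\int h(y)\,d\mu$.

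Now divide \eqref{arc} by $T$, let $T\to\infty$ on $A'$, and integrate over $S\Om$. The term $d\phi-\up$ is odd in $v$ and disappears. We obtain
\[
\int_{S\Om}e\cdot d\Phi\,d\mu\ge(1-\eps)\vol(\Om)-(2n+5)\,\delta\,\area(\partial\Om).
\]
By \eqref{trace} we have $\E\le2\vol(\Om)-2\int e\cdot d\Phi\,d\mu$, and \eqref{GB} follows.
\end{proof}

\subsection{Large-scale limits}

A \emph{rescaling} of the problem is obtained by pulling $F$ back under an invertible affine map $(x,s)\mapsto(Bx,as+b)$ and multiplying it by a positive constant. It is invariant under a lattice of $\R^m$, and Theorem \ref{ineq} applies to it. The ratio $\E/\vol(\Om)$ is unchanged by rescaling, if $\phi$ and $\Phi$ are multiplied by the same constant as $F$.

\begin{proposition}\label{limit}
Let $F_j$ be rescalings, with minimum time functions $d_j$, whose lattices have covering radii $\rho_j\to0$. Let $I$ be an open interval. Suppose that for each compact interval $J\subset I$ there is $C$ such that $C^{-1}|v|\le F_j(v)\le C|v|$ on $\R^m\times J$ for large $j$.

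Then a subsequence of $d_j$ converges locally uniformly on $(\R^m\times I)^2$ to a function $D$ invariant under all horizontal translations. For almost every $\sigma\in I$ the following holds, with $o=(0,\sigma)$.
\begin{itemize}
\item[(i)] As $r\to0^+$, $r^{-1}D(o+rq,o+rq')$ converges locally uniformly to $N_\sigma(q'-q)$, where $N_\sigma$ is a norm, possibly not symmetric.
\item[(ii)] $N_\sigma$ is the sum of a Euclidean norm and a linear form.
\item[(iii)] There are $r_j\to0$ with $r_j/\rho_j\to\infty$, and triples for $F_j$ on $\Om_j=\{|s-\sigma|\le r_j\}$ whose defects are $o(\vol\Om_j)$.
\end{itemize}
\end{proposition}

\begin{proof}
The limit exists by the Arzel\`a--Ascoli theorem, and it is invariant because $\rho_j\to0$. It satisfies the triangle inequality and is locally comparable to the Euclidean distance.

Part (i) is Kirchheim's metric differentiability theorem \cite{Kirchheim}. We repeat the argument because $D$ is not symmetric. Take a dense sequence $(q_i)$ and put $f_i=D(q_i,\cdot)$, so that $D(q,q')=\sup_i(f_i(q')-f_i(q))$. Let $N(q,w)=\sup_id_qf_i(w)$. Let $o$ be a point where all $f_i$ are differentiable and which is a Lebesgue point of $N(\cdot,w)$ for all rational $w$. Any limit $D_0$ of the functions in (i) satisfies $D_0(q,q+w)\ge N(o,w)$. On the other hand, $D(y,y+rw)\le\int_0^rN(y+tw,w)\,dt$ for almost every $y$. Averaging over $y\in o+rB$, where $B$ is a small ball around $q$, and then shrinking $B$, gives the reverse inequality for rational $w$, hence for all $w$. Almost every point $o$ qualifies, and by invariance the conclusion depends only on its height.

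Fix such a height and write $N=N_\sigma$. Rescale $F_j$ once more by $q\mapsto o+r_jq$ and the factor $1/r_j$, where $r_j\to0$ slowly enough. Keeping the same notation, we now have $d_j(q,q')\to N(q'-q)$ locally uniformly, and the covering radii still tend to zero. On the slab $\tOm=\{|s|\le1\}$ we have $C^{-1}|v|\le F_j\le C|v|$. By periodicity,
\[
\eps_j=\sup\big\{|d_j(q,q')-N(q'-q)|:\ q,q'\in\tOm,\ |q'-q|\le1\big\}\longrightarrow0 .
\]
Let $\gamma$ be a curve in $\tOm$ from $q$ to $q'$. Cutting $\gamma$, and then the segment $[q,q']$, into pieces of Euclidean length at most one, we get
\begin{equation}\label{chop}
N(q'-q)\le(1+C\eps_j)\int_\gamma F_j+\eps_j,\qquad d_j(q,q')\le N(q'-q)+\eps_j(|q'-q|+1).
\end{equation}
Let $K$ be the convex body with support function $N$. For $p\in K_j=(1+C\eps_j)^{-1}K$, let $u_p(q)$ be the infimum of $p\cdot\gamma(0)+\int_\gamma F_j$ over the curves of $\tOm$ that end at $q$. This is an equivariant subsolution, and $p\cdot q-\eps_j\le u_p(q)\le p\cdot q$ by the first inequality in \eqref{chop}. Given an extremal arc from $q$ to $q'$, choose $p\in K_j$ maximizing $p\cdot(q'-q)$. The arc is minimizing and $|q'-q|\le CT$, so the second inequality in \eqref{chop} gives (b). Thus Theorem \ref{ineq} applies with $\psi=0$, $P(q)=q$ and $\eps,\delta=O(\eps_j)$. The ratio of boundary area to volume is bounded, which proves (iii).

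The normalized body $E_j(K_j)=E(K)$ can be taken independent of $j$. There are points $q_j$ with $\Delta_j(q_j)\to0$, and at these points the distribution of $e_j$ tends to $\omega$. Hence $E(K)$ contains the unit sphere. So $K$ is an ellipsoid, which is (ii).
\end{proof}

\section{The ends of a cylinder without conjugate points}\label{sec:ends}

We discuss the end $s\to+\infty$. The other one is symmetric. Integrating \eqref{H2} gives
\begin{equation}\label{mono}
G_s\ge(s/L)^{2\alpha}G_L\qquad(s_0\le s\le L).
\end{equation}
Call the end \emph{pinched} if $\liminf\det G_s=0$. An end that is not pinched is called \emph{opening} if $\|G_s\|\to\infty$, and \emph{cylindrical} otherwise.

\subsection{Opening ends}

Suppose that the end is opening. An extremal between two high points that are far apart descends to the thin part of the cylinder. By continuity there are also extremals that turn back just before reaching it. We show that these cannot produce the required horizontal displacement.

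\begin{proposition}\label{noopen}
The end is not opening.
\end{proposition}

\begin{proof}
Suppose that it is.

\emph{Step 1: the limit.} Since $s\det G_s\to\infty$, there are $L_j\to\infty$ such that the maximum of $s\det G_s$ on $[s_0,L_j]$ is attained at $L_j$. Put $B_j=G_{L_j}^{-1/2}$, pull $F$ back by $(x,s)\mapsto(L_jB_jx,L_js)$, and divide by $L_j$. The result $F_j$ satisfies \eqref{H1} with $G^j_s=B_jG_{L_js}B_j$, and
\[
G^j_s\ge s^{2\alpha}\,{\rm Id},\qquad\det G^j_s\le1/s\qquad(s_0/L_j\le s\le1).
\]
So $G^j_s$ and its inverse are uniformly bounded on compact subsets of $(0,1]$. By \eqref{mono}, the new lattices have covering radius $O(L_j^{\alpha-1})$. Proposition \ref{limit}, with $I=(0,1)$, provides $D$ and the norms $N_s$.

For $z\in\R^m$, let $\nu_j(z)$ be the infimum of $\sum G^j_{s_i}(z_i,z_i)^{1/2}$ over finite decompositions $z=\sum z_i$ and heights $s_i\in[0,1]$. This is a seminorm bounded by $|z|$, so we may assume $\nu_j\to\nu$. The kernel $W$ of $\nu$ is nonzero, because $\|G_{L_j}\|\to\infty$ makes the least eigenvalue of $G^j_0$ tend to zero.

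Fix $\sigma\in(0,1)$. Replacing each $s_i>\sigma$ by $\sigma$ multiplies the above sum by at most a constant $C_\sigma$. Travel vertically from height $\sigma$ to height $0$ and back, inserting the segment $z_i$ at height $s_i$. This shows that $d_j((x,\sigma),(x+z,\sigma))\le2\La\sigma+\La C_\sigma\nu_j(z)$. Therefore
\begin{equation}\label{free}
D\big((x,\sigma),(x+w,\sigma)\big)\le2\La\sigma\qquad(w\in W).
\end{equation}

\emph{Step 2: fastest ascent and descent.} By Proposition \ref{limit}(ii), the functions $z\mapsto N_s(z,\pm1)$ are smooth and strictly convex for almost every $s$. Let $a^\pm(s)$ be their minimum points and $\theta^\pm(s)$ their minimum values. From \eqref{H1} we have $N_s(0,\pm1)\le\La$ and $\La N_s(z,\pm1)\ge\max(1,s^\alpha|z|,\nu(z))$. Hence
\begin{equation}\label{legs}
\La^{-1}\le\theta^\pm\le\La,\qquad|a^\pm(s)|\le\La^2s^{-\alpha},\qquad\nu(a^\pm)\le\La^2 .
\end{equation}
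Put $\eta=1/(4\La^2)$ and, for $0\le\sigma\le\eta$,
\[
\tau(\sigma)=\int_\sigma^\eta(\theta^++\theta^-)\,ds,\qquad Z(\sigma)=\int_\sigma^\eta(a^++a^-)\,ds .
\]
The integral $Z(0)$ converges because $\alpha<1$.

Call a locally Lipschitz curve $\gamma=(x,s)$ in $\R^m\times(0,1)$ a \emph{$D$-curve} if $D(\gamma(t),\gamma(t'))\le t'-t$ for $t\le t'$. Limits of time-parametrized extremals of $F_j$ are $D$-curves, and so are limits of $D$-curves. Along a $D$-curve, $|\dot s|\le\La$ and $|\dot x|\le\La s^{-\alpha}$ almost everywhere. Moreover $N_s(\dot\gamma)\le1$ at almost every time with $\dot s\ne0$, since $\dot s=0$ almost everywhere on the preimage of a null set of heights. It follows that $\theta^+(s)\dot s\le1$ almost everywhere, with equality only if $\dot x=a^+(s)\dot s$. The same reasoning applies to descents. Integration gives:
\begin{itemize}
\item[$(*)$] A $D$-curve from height $\sigma$ to height $\sigma'>\sigma$ has duration at least $\int_\sigma^{\sigma'}\theta^+$. In case of equality its horizontal displacement is $\int_\sigma^{\sigma'}a^+$. The same holds from $\sigma'$ to $\sigma$, with $\theta^-$ and $a^-$.
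\end{itemize}
Conversely, for a Lipschitz curve $\gamma$ with $\dot s=\pm1$, the derivative of $t\mapsto D(\gamma(0),\gamma(t))$ is at most $N_s(\dot\gamma)$ almost everywhere. So the value of $D$ on its endpoints is at most $\int N_s(\dot\gamma)\,dt$.

\emph{Step 3: two upper bounds.} Let $\Psi(z)=D((0,\eta),(z,\eta))$. Descend to height $\sigma$ with velocity $(a^-,-1)$, apply \eqref{free}, and ascend with velocity $(a^+,1)$. This gives $\Psi(Z(\sigma)+w)\le\tau(\sigma)+2\La\sigma$ for $w\in W$. Letting $\sigma\to0$,
\begin{equation}\label{weak}
\Psi(Z(0)+w)\le\tau(0)\qquad(w\in W).
\end{equation}

Next, $\nu(Z(0)-Z(\sigma))=O(\sigma)$ by \eqref{legs}. So $Z(\sigma)+y_\sigma\in Z(0)+W$ for some vector $y_\sigma$ with $|y_\sigma|=O(\sigma)$. Descend to height $\sigma$ and ascend at once, adding $2y_\sigma/\eta$ to $a^+$ on $[\eta/2,\eta]$. Since $a^+(s)$ is a critical point of $N_s(\cdot,1)$, dominated convergence shows that the addition costs $o(\sigma)$. Thus
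\[
\Psi(Z(\sigma)+y_\sigma)\le\tau(\sigma)+o(\sigma)\le\tau(0)-2\sigma/\La+o(\sigma).
\]
Hence there is $w_1\in W$ with
\begin{equation}\label{strict}
\Psi(Z(0)+w_1)<\tau(0).
\end{equation}
As $\Psi$ is continuous and $W\ne0$, we may take $w_1\ne0$.

\emph{Step 4: extremals turning at a prescribed height.} For $\la\ge1$, consider the extremal of $F_j$ from $(0,\eta)$ to $(Z(0)+\la w_1,\eta)$, and let $h_j(\la)$ be its least height. The function $h_j$ is continuous, because there are no conjugate points. For $\la$ in a bounded set, \eqref{weak} bounds the duration by $\tau(0)+o(1)\le2\La\eta+o(1)$. So for large $j$ these extremals stay below height $3/4$.

We claim that $\liminf h_j(1)>0$. Otherwise, for each $\sigma\in(0,\eta)$, infinitely many of the extremals with $\la=1$ contain two disjoint subarcs crossing the slab $\sigma\le s\le\eta$ in opposite directions. After lattice translations these subarcs subconverge to $D$-curves. Then $(*)$ gives $\Psi(Z(0)+w_1)\ge\tau(\sigma)$ for all $\sigma$, contrary to \eqref{strict}.

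Now fix $0<r<\liminf h_j(1)$. A curve of duration at most $\tau(0)+1$ in the slab $r\le s\le1$ has horizontal displacement at most $\La r^{-\alpha}(\tau(0)+1)$. So there is $\bar\la$ such that $h_j(\bar\la)<r$ for large $j$, and $h_j$ takes the value $r$ on $[1,\bar\la]$. Letting $j\to\infty$, we obtain a $D$-curve $\gamma_r$ from height $\eta$ to height $\eta$. Its duration is at most $\tau(0)$, its least height is $r$, it stays in $s\le3/4$, and its horizontal displacement $z_r$ satisfies
\begin{equation}\label{gap}
|z_r-Z(0)|\ge|w_1| .
\end{equation}

\emph{Step 5: the contradiction.} For $r\le\sigma\le\eta$, cut $\gamma_r$ at its first and last visits to height $\sigma$. By $(*)$, the two outer parts together last at least $\tau(\sigma)$. So the middle part lasts at most $\tau(0)-\tau(\sigma)\le2\La\sigma$. In particular, for every $\sigma\le\eta$, the curve spends time at most $2\La\sigma$ at heights $\le\sigma$. Since $|\dot x|\le\La s^{-\alpha}$, the horizontal displacement of the middle part is at most
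\[
2\La^2\sigma^{1-\alpha}+\sum_{i\ge0}2\La^2(2^{-i}\sigma)(2^{-i-1}\sigma)^{-\alpha}=C\sigma^{1-\alpha},
\]
with $C$ independent of $r$ and $\sigma$.

The middle part also lasts at least $\tau(r)-\tau(\sigma)$, by $(*)$. Hence, for fixed $\sigma$, the total duration of the outer parts tends to $\tau(\sigma)$ as $r\to0$. Up to horizontal translation they subconverge to $D$-curves giving equality in $(*)$, so their total displacement tends to $Z(\sigma)$. Thus $\limsup_{r\to0}|z_r-Z(\sigma)|\le C\sigma^{1-\alpha}$. Letting $\sigma\to0$ gives $z_r\to Z(0)$, which contradicts \eqref{gap}.
\end{proof}

\subsection{Cylindrical ends}

\begin{proposition}\label{neck}
Suppose that the end is cylindrical. Then there are points $o_j=(0,s_j)$ with $s_j\to+\infty$, numbers $R_j\to\infty$ and a constant $C$ such that $C^{-1}|v|\le F(v)\le C|v|$ for $|s-s_j|\le R_j$, and
\begin{equation}\label{flatlimit}
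d(o_j+q,o_j+q')\longrightarrow\phi(q')-\phi(q)+|\Phi(q')-\Phi(q)|
\end{equation}
locally uniformly. Here $\phi$ is an equivariant Lipschitz function and $\Phi=(\Phi',\Phi_n)$ is a bi-Lipschitz homeomorphism of $\R^m\times\R$, both vanishing at $0$. Moreover $\Phi(q+k)=\Phi(q)+(Ak,0)$ for some $A\in GL_m(\R)$, and $\Phi_n\to\pm\infty$ as $s\to\pm\infty$.
\end{proposition}

\begin{proof}
Take $L_j\to\infty$ with $G_{L_j}$ bounded. By \eqref{mono} and the lower bound on the determinant, $C^{-1}|v|\le F\le C|v|$ for $L_j\le s\le2L_j$. Rescale by the homothety of ratio $L_j$, apply Proposition \ref{limit}(iii) with $I=(1,2)$, and scale back. We get triples on slabs whose thickness tends to infinity and on which the mean of $\Delta$ tends to zero. By the pigeonhole principle they contain slabs $|s-s_j|\le R_j$, with $R_j\to\infty$ slowly, on which the whole defect tends to zero.

Translate $o_j$ to the origin and normalize $\phi_j(0)=0$, $\Phi_j(0)=0$. Along a subsequence, the minimum time functions, $\phi_j$ and $\Phi_j$ converge locally uniformly to limits $D$, $\phi$ and $\Phi$. The volumes converge weakly to a measure $\mathfrak m$ on $M$ comparable to Lebesgue measure. The image of the Liouville measure under $v\mapsto(\pi v,e_j(v))$ tends to $\mathfrak m\times\omega$, which has full support. By \eqref{straight} and a diagonal argument, for each $q\in\R^n$ and $e\in S^{n-1}$ there are $v_j$ with $\pi v_j\to q$, $e_j(v_j)\to e$ and $\beta_T(v_j)\to0$ for all $T$. A limit of the $\gamma_{v_j}$ is a $C$-Lipschitz curve $\gamma:\R\to\R^n$ with $\gamma(0)=q$ and
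\begin{equation}\label{lift}
\Phi(\gamma(t))=\Phi(q)+te\quad(t\in\R),\qquad D(q,\gamma(t))=t+\phi(\gamma(t))-\phi(q)\quad(t\ge0).
\end{equation}
In particular $\Phi(B(q,Cr))\supset B(\Phi(q),r)$, so $\Phi$ is open and onto. We have to show that it is injective.

We first compute its degree. Write $\Phi(q+k)=\Phi(q)+Ak$ with $A:\R^m\to\R^n$ linear, and let $V$ be the orthogonal complement of the image of $A$. The $V$-component of $\Phi$ is periodic, hence within bounded distance of a Lipschitz function of $s$. So the ball of radius $R$ in $V$ lies in a bounded neighbourhood of a curve of length $O(R)$. This forces $\dim V=1$. After a rotation, $A\in GL_m(\R)$ and $\Phi_n$ is periodic.

The curve \eqref{lift} with $q=0$ and $e=(0,1)$ has $\Phi_n(\gamma(t))=t$. Therefore $|t-t'|\le C'(1+|s(\gamma(t))-s(\gamma(t'))|)$, and the curve joins the two ends. It follows that $\Phi_n$ tends to opposite infinities at the two ends, and after a reflection the signs are as stated. So $\Phi$ descends to a proper map $\bar\Phi:M\to M'=\R^n/A\Z^m$. Linear interpolation is a proper homotopy from $\bar\Phi$ to $(x,s)\mapsto(Ax,s)$, and thus $\bar\Phi$ has degree $\pm1$.

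We next show that its fibres are finite. For $\chi\in C_c(M'\times\R^n)$, the function $v\mapsto\chi(\bar\Phi(\pi v),e_j(v))$ is supported over a compact set independent of $j$. Its Liouville integral does not change when it is composed with the flow. By \eqref{straight}, in the limit
\[
\iint\chi(\bar\Phi(q)+te,e)\,d\mathfrak m\,d\omega=\iint\chi(\bar\Phi(q),e)\,d\mathfrak m\,d\omega .
\]
Hence the Radon measure $\bar\Phi_*\mathfrak m$ is translation invariant, and so is a multiple of Lebesgue measure. Small disjoint balls of radius $r$ around points of one fibre all map into one ball of radius $O(r)$. Comparing measures bounds the number of these points.

By the theorem of Chernavskii and V\"ais\"al\"a \cite{Chern,Vaisala}, a continuous open map with discrete fibres between connected oriented $n$-manifolds has local index everywhere positive or everywhere negative. The degree is the sum of the local indices over a fibre, so $\bar\Phi$ is injective. Then $\Phi$ is injective too, because $A$ is. Consequently any two points are joined by a curve \eqref{lift}. This gives \eqref{flatlimit} and shows that $\Phi^{-1}$ is $C$-Lipschitz.
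\end{proof}

\begin{coro}\label{affine}
In the situation of Proposition \ref{neck}, let $u_j$ be subsolutions on $\R^n$. Suppose that $u_j$ calibrates a line $\ell_j$ and that $\ell_j(0)-o_j$ is bounded. Then a subsequence of $u_j(o_j+\cdot)-u_j(o_j)$ converges locally uniformly to $\phi+e\cdot\Phi$ for some unit vector $e$.
\end{coro}

\begin{proof}
Pass to limits $u$ of these functions and $\ell$ of the curves $\ell_j-o_j$. By \eqref{flatlimit}, $f=(u-\phi)\circ\Phi^{-1}$ is $1$-Lipschitz. The curve $y=\Phi\circ\ell$ is proper and satisfies $f(y(t'))-f(y(t))=|y(t')-y(t)|$ for $t\le t'$. So it traces a whole straight line $y_0+\R e$, on which $f$ has slope one. Letting $t\to+\infty$ in
\[
t-|z-te|\le f(y_0+z)-f(y_0)\le|z+te|-t
\]
shows that $f$ is affine with gradient $e$.
\end{proof}

\section{An E.~Hopf theorem for Zermelo's problems on cylinders}\label{sec:hopf}

\subsection{Equivariant calibrations}\label{sec:cal}

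\begin{proposition}\label{cal}
Every line is calibrated by an equivariant subsolution on $\R^n$.
\end{proposition}

\begin{proof}
The set of $v\in SM$ whose line has this property is closed, so it suffices to treat almost every $v$. By the Hopf decomposition of $\varphi_1$ (see \cite[\S1.3]{Krengel}), almost every orbit either is forward recurrent or tends to an end in each time direction.

The orbits that tend to a pinched end form a null set. Consider for instance the end $s\to+\infty$ and positive times, and fix $\sigma<\sigma'$. Let $A_\sigma$ be the set of $v$ of height at most $\sigma$ whose orbit tends to this end and has height greater than $\sigma$ at all positive integer times. The sets $\varphi_i(A_\sigma)$, $i\in\Z$, are disjoint. Each $v\in A_\sigma$ has an iterate in the set of vectors that meet the level $s=\sigma'$ within unit time. By Santal\'o's formula,
\[
\mu(A_\sigma)\le\area\{s=\sigma'\}\le\La^m(\det G_{\sigma'})^{1/2}.
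\]
So $\mu(A_\sigma)=0$. The orbits in question are covered by countably many sets $\varphi_i(A_\sigma)$.

By Proposition \ref{noopen}, we are left with a line $\ell$ that is recurrent or tends to a cylindrical end in each time direction. Let $b$ be a subsolution calibrating $\ell$, and put
\[
f_k(t)=b(\ell(t)+k)-b(\ell(t)),\qquad k\in\Z^m .
\]
Since $\ell+k$ is a line, $f_k$ is non-increasing. It is constant exactly when $b$ calibrates $\ell+k$.

Suppose that $\ell$ tends to cylindrical ends. It meets the heights $s_j$ of Proposition \ref{neck} at times tending to $+\infty$. Apply Corollary \ref{affine} to suitable lattice translates of $b$. The limit is equivariant, so $f_k(+\infty)=c^+\cdot k$ for some $c^+\in\R^m$. Likewise $f_k(-\infty)=c^-\cdot k$. Monotonicity gives $c^+\cdot k\le c^-\cdot k$ for all $k$, so $c^+=c^-$. Thus $b$ calibrates all the lines $\ell+k$.

Suppose that $\ell$ is recurrent, say $\ell(t_j+\cdot)-k_j\to\ell$ with $t_j\to+\infty$. Then $f_k(t_j)$ is bounded, so $f_k(+\infty)$ is finite. Any limit $b'$ of $b(\cdot+k_j)-b(\ell(t_j))$ calibrates $\ell$ and satisfies $b'(\ell(t)+k)-b'(\ell(t))=f_k(+\infty)$. Thus $b'$ calibrates all the lines $\ell+k$.

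In both cases the subsolutions that calibrate all the $\ell+k$, taken modulo constants, form a nonempty compact convex set. The group $\Z^m$ acts on it by commuting continuous affine maps. The Markov--Kakutani theorem gives a fixed point, which is an equivariant subsolution.
\end{proof}

Let $H(w)$, $w\in\R^m$, be the supremum of $c(u)\cdot w$ over all equivariant subsolutions $u$ on $\R^n$. Clearly $H(k)\le d(q,q+k)$, so $H$ is finite and sublinear. Proposition \ref{cal}, applied to the extremal from $q$ to $q+k$, gives
\begin{equation}\label{displ}
d(q,q+k)=H(k)\qquad(q\in\R^n,\ k\in\Z^m).
\end{equation}

\begin{lemma}\label{heights}
Both ends are cylindrical. If an equivariant subsolution calibrates a line, then for every $\sigma\in\R$ it calibrates a line through a point of height $\sigma$.
\end{lemma}

\begin{proof}
In a pinched end, Minkowski's lattice point theorem gives heights $s$ and vectors $k\ne0$ with $G_s(k,k)$ arbitrarily small. This contradicts \eqref{displ}, because $\inf_{k\ne0}d(0,k)>0$.

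Let $u$ be equivariant and calibrate a line $\ell$ that misses some height. Either $\ell$ returns to a compact subset of $M$ at an unbounded set of times, or it tends to the same end in both directions and crosses all far heights $s_j$ twice. In both cases there are $t_j<t_j'$ with $t_j'-t_j\to\infty$ and $k_j\in\Z^m$ such that $\ell(t_j')$ is at bounded $g$-distance from $\ell(t_j)+k_j$. By \eqref{displ},
\[
t_j'-t_j=H(k_j)+O(1)=c(u)\cdot k_j+O(1).
\]
Hence $H(w)=c(u)\cdot w$ for some unit vector $w$.

Choose $k_i\in\Z^m$ and $\la_i\to+\infty$ with $k_i-\la_iw\to0$. Then $H(k_i)-c(u)\cdot k_i\to0$ and $H(k_i)=d(0,k_i)\to\infty$. For any $q$, the extremal from $q-k_i$ to $q+k_i$ passes through $q$, by \eqref{displ} and uniqueness. Its duration exceeds the increment of $u$ by $o(1)$. A limit of these extremals is a line through $q$ calibrated by $u$.
\end{proof}

\subsection{An E.~Hopf theorem}

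\begin{theorem}\label{main}
Let $n\ge2$. Consider a Zermelo-like problem on $\T^{n-1}\times\R$ with drift of norm less than one and with slowly opening ends (Definition \ref{def}), and let $(g,\up)$ be its co-Zermelo pair. The problem has no conjugate points if and only if $g$ is flat and $\up$ is closed.
\end{theorem}

\begin{proof}
If $g$ is flat and $\up$ is closed, the extremals lift to straight lines of a Euclidean space, and all their arcs are minimizing. So there are no conjugate points.

Conversely, assume that there are no conjugate points. By Lemma \ref{heights}, Proposition \ref{neck} applies to both ends. Denote its data by $o_j^\pm$, $\phi^\pm$, $\Phi^\pm$, $A^\pm$, with both functions $\Phi_n^\pm$ tending to $+\infty$ as $s\to+\infty$. Set
\[
P^\pm=(A^\pm)^{-1}(\Phi^\pm)',\qquad\psi^\pm=\phi^\pm-c(\phi^\pm)\cdot P^\pm .
\]
Then $P^\pm(q+k)=P^\pm(q)+k$, and $\psi^\pm$ is periodic. Each function $w=\phi^\pm+e\cdot\Phi^\pm$ can be written as
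\begin{equation}\label{rank}
w=\psi^\pm+c(w)\cdot P^\pm+e_n\Phi^\pm_n ,
\end{equation}
where $e_n$ is the last coordinate of $e$.

Fix $\delta\in(0,1)$. Mollify $\Phi_n^\pm$ to get smooth functions $\rho^\pm$ on $M$, with the same Lipschitz constants, such that $|\rho^\pm-\Phi_n^\pm|<\delta$. As $\Phi^\pm$ is bi-Lipschitz, the set $\{|\Phi_n^\pm|<2\delta\}\subset M$ has Euclidean volume $O(\delta)$. By the coarea formula and Sard's theorem, there are regular levels $\Sigma^\pm=\{\rho^\pm=a^\pm\}$, with $|a^\pm|<\delta$, whose Euclidean areas are bounded independently of $\delta$. For large $j$, the set
\[
\Om_j=\{q\in M:\ \rho^-(q-o_j^-)\ge a^-,\ \rho^+(q-o_j^+)\le a^+\}
\]
is a compact domain with boundary $(o_j^-+\Sigma^-)\cup(o_j^++\Sigma^+)$. The $g$-area of this boundary is bounded independently of $\delta$ and $j$. Every compact subset of $M$ lies in $\Om_j$ for large $j$.

Let $\U$ be the set of equivariant subsolutions on $\R^n$ that calibrate, for each height, a line through a point of that height. It is compact modulo constants. By Proposition \ref{cal} and Lemma \ref{heights}, every extremal is calibrated by a member of $\U$. We claim that, for large $j$,
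\begin{equation}\label{cut}
\big|u(o_j^\pm+q)-u(o_j^\pm)-\psi^\pm(q)-c(u)\cdot P^\pm(q)\big|\le3\delta
\end{equation}
for all $u\in\U$ and all $q\in\R^n$ lying over $\Sigma^\pm$. The left side is periodic in $q$, so we may keep $q$ in a compact set. If \eqref{cut} failed for a sequence $u_j$, Corollary \ref{affine} would give a limit $w=\phi^\pm+e\cdot\Phi^\pm$, with $c(u_j)\to c(w)$. By \eqref{rank}, the left side would then have upper limit at most $2\delta$. This proves the claim.

Normalize the members of $\U$ by $u(o_j^-)=0$, and put $p(u)=(c(u),u(o_j^+))\in\R^n$. At a boundary point $o_j^-+q$ put $\psi=\psi^-(q)$ and $P=(P^-(q),0)$. At a boundary point $o_j^++q$ put $\psi=\psi^+(q)$ and $P=(P^+(q),1)$. Theorem \ref{ineq} applies on $\Om_j$, with $\eps=0$ and with $3\delta$ in place of $\delta$. It gives a triple of defect $O(\delta)$.

Letting $\delta\to0$, we obtain triples $(\phi_i,\Phi_i,e_i)$ on domains exhausting $M$, with defects tending to zero. Then $d\phi_i\to\up$ in $L^2_{\rm loc}$, so $\up$ is closed. The extremals are therefore the geodesics of $g$, and they minimize $g$-length in $\R^n$. Let $\Phi$ be a locally uniform limit of $\Phi_i-\Phi_i(0)$. Since $|e_i|\to1$ in measure, \eqref{straight} gives
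\[
|\Phi(\gamma_v(t))-\Phi(\gamma_v(0))|=|t|
\]
for almost every $v$, and hence for every $v$. So $\Phi$ is a distance-preserving map from $(\R^n,g)$ to Euclidean $n$-space, and $g$ is flat.
\end{proof}

Taking $G_s$ independent of $s$, we obtain the following.

\begin{coro}\label{bounded}
Consider a Zermelo-like problem on $\R^n$, $n\ge2$, with drift of norm less than one. Suppose that it is periodic in $n-1$ independent directions, and that the Euclidean norms of its admissible velocities lie between two positive constants. If it has no conjugate points, then $g$ is flat and $\up$ is closed. This applies in particular to every such problem on $\T^n$.
\end{coro}

\begin{coro}\label{powers}
Let $\alpha_1,\dots,\alpha_{n-1}$ be real numbers less than one, not all zero. Every Zermelo-like problem on $\T^{n-1}\times\R$ whose function $F$ lies within a constant factor of the norm of $ds^2+\sum(1+s^2)^{\alpha_i}dx_i^2$ has conjugate points.
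\end{coro}

\begin{proof}
Such a problem has slowly opening ends. Let $\alpha_i\ne0$ and let $k$ be the $i$-th basis vector. As the height of $q$ tends to infinity, $d(q,q+k)$ tends to $0$ if $\alpha_i<0$ and to $\infty$ if $\alpha_i>0$. This is incompatible with \eqref{displ}.
\end{proof}

\subsection{Sharpness}

\begin{example}{\rm
The metric $ds^2+(1+s^2)|dx|^2$ satisfies \eqref{H2} with $\alpha=1$. Its sectional curvature is non-positive, and negative where $s\ne0$. Add a non-closed drift which is supported in $1<s<2$ and small in the $C^\infty$ topology. The flag curvature remains non-positive, so there are no conjugate points. Thus both conclusions of Theorem \ref{main} fail for $\alpha=1$, in every dimension.
}\end{example}

\begin{example}{\rm
Give the plane the metric $dr^2+f(r)^2d\vartheta^2$, where $f$ is smooth, convex and not linear, $f(r)=r$ near $0$, and $f'\le2$. This metric is non-positively curved, not flat, and within a constant factor of the Euclidean metric. Its product with a flat $\T^{n-2}$ shows that $n-1$ periods cannot be replaced by $n-2$ in Corollary \ref{bounded}.
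}\end{example}

\section{Conclusion}

We end with two questions that the above arguments do not settle. The first concerns the ends. The theorem of Bangert and Emmerich for Riemannian surfaces needs no comparison metric and covers all sublinear rates, such as $|s|/\log|s|$. Our exponent is optimal, but Step 5 of Proposition \ref{noopen} sums a geometric series and does not reach these borderline rates. It is natural to ask whether $d(q,q+k)=o(|s|)$ for all $k$ is enough in every dimension.

The second concerns the drift. The assumption $|\up|_g<1$ enters through the fact that all extremals are minimizing in the universal cover. For magnetic systems at low energy this fact is not available, so Bialy's conjecture \cite{Bialy} on arbitrary magnetic fields on tori does not follow from Theorem \ref{main}.

\end{document}
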